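# The Price of Cluster Indices in Same-Seed Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications of clustering refer to clusters by index. Same-seed exact unlearning, recently studied for federated socially fair $k$-means, requires the indices released after a deletion to be those that retraining would release. They therefore cannot be repaired by matching new centers to old ones. We determine how stable such indices can be. Suppose two sets of $k\ge2$ centers in dimension $d\ge2$ can be matched within distance $\delta$. We seek a seeded indexing rule under which, for every $\rho$, some indexed center moves more than $\rho$ with probability at most $K\delta/\rho$. The optimal factor is $K=\Theta(\sqrt{k\min\{d,\log k\}})$. The upper bound needs no assumption on the centers. The lower bound extends to every same-seed learner with a finite approximation ratio, under the withdrawal of one client. For expected movement, the optimal factor is $k$ up to polylogarithmic terms. Exactness in distribution incurs neither cost.

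## 1 Introduction

A hospital network may attach a care pathway to patient cluster 3, and a bank may attach an offer to customer segment 7. If a deletion barely moves the centers, these numbers should keep their meaning.

Reddy et al. (2026) unlearn federated socially fair $k$-means by reproducing the *indexed* centers that retraining with the same seed would produce. Their assignment certificates compare each center with the cached center of the same index. Index stability thus matters both to users and to replay.

**Centers, indices, and movement.** Their diagnostics report two quantities. The indexed movement $\Delta_{\rm idx}$ is the largest distance between centers with equal indices. The matched movement $\Delta_{\rm match}$ is that distance after the best reordering. A stable learner makes $\Delta_{\rm match}$ small, but stable labels need $\Delta_{\rm idx}$ to be small. The dependence on $k$ matters even for one request, since a deletion changes a group's normalization and can move every fair center.

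**Why indices are harder under same-seed exactness.** Rotate two centers in the plane through a half turn about their midpoint. The final set equals the initial set, but the centers have traded places. Any rule that ignores history must swap their indices somewhere along the way. A random seed can only hide where this happens.

We therefore ask: *when a deletion barely changes the clustering, how much index movement does same-seed exactness itself force?*

**Our approach.** We round the whole center multiset at once with shared randomness, so that nearby multisets usually receive the same rounding. We repeat this at every scale and pass indices from coarse roundings to fine ones. For the lower bound, an indexing rule divides the configurations of $q$ centers into $q!$ regions of equal measure. Gaussian isoperimetry forces their boundaries to be large.

**Contributions.** Write $\ell=\min\{d,\log_2k\}$.

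- *The optimal tail bound.* The best factor $K$ in $\Pr[\Delta_{\rm idx}>\rho]\le K\Delta_{\rm match}/\rho$ is $\Theta(\sqrt{k\ell})$ for all $k,d\ge2$ (Theorems 1 and 2).
- *A larger price in expectation.* The best factor in $\mathbb E\Delta_{\rm idx}\le K\Delta_{\rm match}$ is $\Omega(k)$. An efficient rule achieves $O(k\ell^{3/2}\log k)$ (Theorem 3).
- *An obstruction for every learner.* The $\sqrt{k\ell}$ lower bound survives when the learner uses record identities to choose indices (Theorem 6). It disappears under exactness in distribution (Proposition 4).

Sections 3 and 4 define and analyze indexing rules. Section 5 applies them to unlearning, and the appendices contain the proofs.

## 2 Related Work

Ginart et al. (2019) and Pan et al. (2023) define exact unlearning of clusters by equality in distribution. Reddy et al. (2026) use equality for each seed. They prove an obstruction to reuse for one sampler and cache, in which the center set itself changes. Ours concerns all learners with finite approximation ratio and an unchanged partition. Label-consistent clustering (Chakraborty et al., 2025; Gadekar et al., 2025) consults the previous labels, which same-seed exactness forbids.

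The closest geometric result is qualitative. Point sets in dimension at least two have no continuous canonical ordering, although averaging over weighted orderings can preserve continuity (Dym et al., 2024). We give optimal rates for a single ordering drawn with a shared seed. Without geometry, history-independent assignment of $k$ items to $k$ slots costs $\Theta(\log k)$ expected moves per update (Berger et al., 2022; Kuszmaul, 2023; Li et al., 2023). That problem has no notion of a small displacement.

Our rounding step adapts the spherical-cube construction of Kindler et al. (2008), which builds on Raz (2008) and on correlated sampling (Holenstein, 2007). Tilings that commute with coordinate permutations lose almost all of its square-root gain (Braverman and Minzer, 2021). We avoid this loss because our rounding need not say which rounded point came from which center. Combining scales follows Bartal (1996), and the projection follows Johnson and Lindenstrauss (1984). Our planar lower bound is a version of the foam bound for odd cycles (Feige et al., 2007). Khot and Naor (2006) earlier used isoperimetry on group quotients for metric lower bounds.

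## 3 Problem Setting and Indexing Procedure

**Tuples and rules.** For $a\in(\mathbb R^d)^k$, let $[a]$ be its multiset of entries and $\sigma a$ its reordering by $\sigma\in S_k$. Define

$$
\Delta_{\rm idx}(a,b)=\max_j\|a_j-b_j\|,\qquad
\Delta_{\rm match}(a,b)=\min_\sigma\Delta_{\rm idx}(a,\sigma b),
$$

and $\|a-b\|_F^2=\sum_j\|a_j-b_j\|^2$. A tuple is *separated* if its pairwise distances are at least one.

An *indexing rule* is a measurable map from a seed $s$ and a multiset $[a]$ to an ordering $I_s[a]$ of that multiset. Write

$$
M_s(a,b)=\Delta_{\rm idx}(I_s[a],I_s[b]).
$$

Inputs are independent of $s$, and randomness and arithmetic are ideal. For $d=1$, sorting gives $M_s=\Delta_{\rm match}$, so we assume $k,d\ge2$.

**Learners.** A seeded learner is a measurable map from a federated dataset and a seed to an ordered center tuple. The socially fair cost $\Phi$ is the larger of two groups' average squared distances to the nearest center. Its minimum is $\Phi^*$. The learner has *finite ratio* if $\mathbb E\Phi\le\alpha\Phi^*$ on every dataset, for some $\alpha<\infty$.

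### 3.1 The multiscale rule

*Step 1: round the multiset.* Fix a scale $r>0$ and put $w=r/\sqrt d$. Let $\psi(x)=w^{-1/2}\cos(\pi x/(2w))$ on $[-w,w]$, and zero elsewhere. Let $\Psi$ be the product of $\psi$ over all $kd$ coordinates. Define the probability density

$$
p_{[a]}(y)=\frac1{k!}\sum_{\sigma\in S_k}\Psi(y-\sigma a)^2 .
$$

The seed supplies a unit-intensity Poisson process of triples $(y,u,\text{time})$ in $\mathbb R^{kd}\times(0,\infty)^2$. Let $R_r[a]$ be the $y$ of the earliest triple with $u<p_{[a]}(y)$.

*Step 2: pass indices down the scales.* If all centers coincide, there is nothing to choose. Otherwise, take a uniform $U\in[0,1)$ from the seed and set

$$
t(a)=\lceil\log_2\operatorname{diam}(a)+U\rceil,\qquad y_{t(a)}=R_{2^{t(a)}}[a].
$$

For $i=t(a)-1,t(a)-2,\ldots$, let $y_i$ be the reordering of $R_{2^i}[a]$ nearest to $y_{i+1}$ in $\Delta_{\rm idx}$, with lexicographic ties. Output $\lim_{i\to-\infty}y_i$.

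*Step 3: project if necessary.* Put $m=\lceil2\log_2k\rceil+2$. If $d>m$, take an independent $m\times d$ matrix $P$ with independent $N(0,1/m)$ entries from the seed. Apply Steps 1 and 2 to the projected centers instead, and give each center the index of its image.

On null events where a step is undefined, use lexicographic order.

## 4 Stability Theory

**Theorem 1 (One rule for all scales).** For all tuples $a,b$ and all $\rho>0$, the multiscale rule satisfies

$$
\Pr[M_s(a,b)>\rho]\le O(\sqrt\ell)\,\frac{\|a-b\|_F}{\rho}.
$$

In particular, this probability is $O(\sqrt{k\ell})\,\Delta_{\rm match}(a,b)/\rho$.

The second statement follows by ordering $b$ optimally. Appendix A proves the first. The centers' displacements add in squares because they are rounded together.

For a tuple $a$ with distinct entries, let $\sigma_s(a)\in S_k$ list the indices given to $a_1,\ldots,a_k$.

**Theorem 2 (Matching lower bound).** There is an absolute $c>0$ with the following property. For every indexing rule and every $\delta_0\in(0,1/2)$, there are separated tuples $a,b$ such that $\delta=\Delta_{\rm idx}(a,b)$ lies in $(0,\delta_0)$ and

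$$
\Pr[\sigma_s(a)\ne\sigma_s(b)]\ge c\sqrt{k\ell}\,\delta .
$$

For these tuples $\Delta_{\rm match}=\delta$, and a change of indices gives $M_s\ge1-\delta>1/2$. Hence Theorem 1 is optimal up to an absolute constant. Allowing more than $k$ index values cannot make changes rarer, since unchanged indices have unchanged ranks. Appendix B gives the proof.

### 4.1 Why expected movement costs a factor of $k$

Integrating Theorem 1 gives $\mathbb EM_s=O\big(\sqrt{k\ell}\,\delta\log(2+\operatorname{diam}(a)/\delta)\big)$, where $\delta=\Delta_{\rm match}$. The logarithm cannot be dropped.

**Theorem 3 (Expected movement).** Every indexing rule has inputs $[a]\ne[b]$ with

$$
\mathbb EM_s(a,b)\ge\frac{\lfloor k/2\rfloor}{2\pi}\,\Delta_{\rm match}(a,b).
$$

Conversely, a rule using an expected polynomial number of arithmetic operations satisfies $\mathbb EM_s\le O(k\ell^{3/2}\log k)\,\Delta_{\rm match}$ on all inputs.

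The lower bound places $\lfloor k/2\rfloor$ pairs at different scales. Wider pairs swap less often but move farther, so every scale contributes equally. The upper bound uses random cuts that avoid the centers (Appendix C).

## 5 Consequences for Exact Unlearning

Deletion requests in this section are independent of the seed.

**Proposition 4 (Indices are free in distribution).** A method that unlearns the center multiset exactly in distribution extends to indexed centers, exactly in distribution, with $\Delta_{\rm idx}=\Delta_{\rm match}$.

*Proof.* Let training order its centers uniformly at random. After deletion, choose an optimal matching from the two multisets alone, and carry the indices along it. Given both multisets, the new order is again uniform. ∎

### 5.1 Assignment certificates

Consider a record with cached label $j$ and nearest and second-nearest distances $d_1<d_2$. The basic certificate of Reddy et al. (2026) accepts when the shift of center $j$ plus the largest other shift is below $d_2-d_1$.

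**Corollary 5.** Reindex a same-seed learner's centers by the multiscale rule, using a separate random stream. This preserves same-seed exactness. Conditional on the cached and replayed center multisets, the record's certificate fails with probability

$$
O(\sqrt{k\ell})\,\frac{\Delta_{\rm match}}{d_2-d_1}.
$$

*Proof.* Reindexing is a function of the output and the seed. The margin $d_2-d_1$ does not depend on the indices, and failure requires $M_s\ge(d_2-d_1)/2$. Apply Theorem 1. ∎

Records have different margins, which is why one rule must work for all $\rho$.

### 5.2 An obstruction for every learner

A learner sees more than its centers. It could, for example, index clusters by sampled record identities. This does not avoid the lower bound.

**Theorem 6 (One withdrawal).** Fix $C\ge2$ and a seeded learner with finite ratio. For arbitrarily small $\eta>0$, there is a dataset with $C$ equal-sized, group-balanced clients, and a client whose withdrawal has both properties below.

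1. The optimal centers before and after withdrawal can be matched within $\eta$.
2. With probability at least $(c/4)\sqrt{k\ell}\,\eta$, the two same-seed runs partition the retained records identically, but at least two clusters change index and $\Delta_{\rm idx}\ge1/2$.

Appendix D gives the proof. The bound is tight: an exact optimizer followed by the multiscale rule has probability $O(\sqrt{k\ell}\,\eta)$. Under exactness in distribution, the same optimizer has $\Delta_{\rm idx}\le\eta$ always, by Proposition 4.

## 6 Limitations, Ethics, and Conclusion

We do not know a polynomial-time implementation of the multiscale rule. Theorem 3 is efficient but leaves a gap of $O(\ell^{3/2}\log k)$. The lower bounds use real coordinates, and we do not claim them for a prescribed fixed-point grid.

The bounds concern released indices and labels. They are not running-time bounds, since an implementation may match centers internally and permute its cache. They also do not explain the failed certificates diagnosed by Reddy et al. (2026), where matched movement was itself large. Stable indices give no additional privacy or fairness guarantee.

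Within this scope, same-seed exactness has a cost that exactness in distribution does not. In every dimension above one, its optimal tail factor is $\Theta(\sqrt{k\min\{d,\log k\}})$.

## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been machine-checked, and no experiments were run.

## A Proof of the Multiscale Guarantee

**Strategy.** We bound disagreement at one scale, sum over the scales that can cause movement $\rho$, and then reduce the dimension. Put $\eta=\|a-b\|_F$, so $\Delta_{\rm idx}(a,b)\le\eta$.

We use the standard Chernoff bounds for a chi-squared variable $Q$ with $n$ degrees of freedom:

$$
\Pr[Q\le xn]\le(xe^{1-x})^{n/2}\quad(x\le1),\qquad
\Pr[Q\ge xn]\le(xe^{1-x})^{n/2}\quad(x\ge1).\tag{1}
$$

### A.1 One scale

**Lemma 7.** Almost surely $\Delta_{\rm match}(R_r[a],a)\le r$. Moreover, $\Pr[R_r[a]\ne R_r[b]]\le\pi\sqrt d\,\eta/r$.

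*Proof.* If $p_{[a]}(y)>0$, then $y$ is within $w$ of some $\sigma a$ in every coordinate. This gives the first claim.

Direct integration gives $\int\psi^2=1$, $\int\psi\psi'=0$, and $\int(\psi')^2=\pi^2/(4w^2)$. The partial derivatives of $\Psi$ are therefore orthogonal in $L_2$, each with norm $\pi/(2w)$. Integrating along the segment from $a$ to $b$,

$$
\|\Psi(\cdot-a)-\Psi(\cdot-b)\|_2\le\pi\eta/(2w).
$$

Both functions have $L_2$ norm one. By Cauchy–Schwarz, their squares differ by at most $\pi\eta/w$ in $L_1$. Averaging over $\sigma$ gives $\|p_{[a]}-p_{[b]}\|_1\le\pi\eta/w$.

Let $V_a=\{(y,u):0<u<p_{[a]}(y)\}$, which has volume one. The earliest Poisson point over $V_a\cup V_b$ is uniform on that union. If it lies in $V_a\cap V_b$, the roundings agree. The disagreement probability is thus at most $\operatorname{vol}(V_a\triangle V_b)=\|p_{[a]}-p_{[b]}\|_1$. ∎

### A.2 All scales

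Lemma 7 and the triangle inequality give $\Delta_{\rm idx}(y_i,y_{i+1})\le3\cdot2^i$. Hence the limit in Step 2 exists, is an ordering of $[a]$, and satisfies

$$
\Delta_{\rm idx}(y_i,I_s[a])\le3\cdot2^i.\tag{2}
$$

We claim that Steps 1 and 2 give

$$
\Pr[M_s(a,b)>\rho]\le80\sqrt d\,\eta/\rho.\tag{3}
$$

We may assume $\rho\ge4\eta$. Let $D$ be the smaller of the two diameters. Any two orderings satisfy $M_s\le D+\eta$, so we may also assume $D\ge3\rho/4$. The diameters differ by at most $2\eta$, whence

$$
\Pr[t(a)\ne t(b)]\le\frac{2\eta}{D\ln2}\le\frac{4\eta}{\rho}.
$$

Choose $i$ with $\rho/12<2^i\le\rho/6$. Then $i\le t(a),t(b)$. Suppose that $t(a)=t(b)$ and the roundings agree at every scale $2^j$ with $j\ge i$. Both runs then have the same $y_i$, and (2) gives $M_s\le\rho$. By Lemma 7,

$$
\Pr[M_s>\rho]\le\frac{4\eta}\rho+\sum_{j\ge i}\frac{\pi\sqrt d\,\eta}{2^j}
\le(4+24\pi\sqrt d)\frac\eta\rho .
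$$

This proves (3).

### A.3 Dimension reduction

Almost surely $P$ is injective on the distinct centers. Put

$$
\Lambda=\max_{a_j\ne a_l}\frac{\|a_j-a_l\|}{\|P(a_j-a_l)\|},
$$

with $\Lambda=0$ if all centers coincide. Since $k^2\le2^m$, (1) gives $\Pr[\Lambda>x]\le(2\sqrt e/x)^m$ for $x\ge1$. As $m\ge4$, integration gives $\mathbb E\Lambda^2\le8e$. For $\eta_P=\|Pa-Pb\|_F$ we have $\mathbb E\eta_P^2=\eta^2$, so $\mathbb E[\Lambda\eta_P]\le5\eta$.

Let $M'$ be the indexed movement of the projected centers. If $a_j$ and $b_l$ receive the same index, then $\|Pa_j-Pa_l\|\le M'+\Delta_{\rm idx}(Pa,Pb)$. Therefore

$$
M_s\le\Delta_{\rm idx}(a,b)+\Lambda\big(M'+\Delta_{\rm idx}(Pa,Pb)\big).\tag{4}
$$

For $\rho\ge3\eta$, the event $M_s>\rho$ requires $\Lambda M'>\rho/3$ or $\Lambda\eta_P>\rho/3$. Apply (3) conditionally on $P$ to the first event, and Markov's inequality to the second:

$$
\Pr[M_s>\rho]\le3(80\sqrt m+1)\frac{\mathbb E[\Lambda\eta_P]}{\rho}
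\le15(80\sqrt m+1)\frac\eta\rho .
$$

The final bound is trivial for $\rho<3\eta$. Together with (3) for $d\le m$, it proves Theorem 1. ∎

## B Proof of the Matching Lower Bound

**Strategy.** Suppose that a rule satisfies

$$
\Pr[\sigma_s(a)\ne\sigma_s(b)]\le K\Delta_{\rm idx}(a,b)\tag{5}
$$

for all separated $a,b$ with $\Delta_{\rm idx}(a,b)<\delta_0$. It suffices to prove $K=\Omega(\sqrt{k\ell})$. We arrange the centers in $h$ blocks and bound the total boundary between their orderings from above by $O(K\sqrt h)$. We then bound each block's contribution from below. Because the rule is only measurable, we smooth it first.

### B.1 Combining blocks

Let $\Omega\subseteq(\mathbb R^p)^h$ be open. Let $\theta\mapsto a(\theta)$ map $\Omega$ to separated tuples, with

$$
\Delta_{\rm idx}(a(\theta),a(\theta'))\le L\|\theta-\theta'\|_\infty .
$$

Let $\tau_i(\theta)$ be the relative order of the indices in block $i$. It is a function of $\sigma_s(a(\theta))$, which we extend by the identity permutation outside $\Omega$.

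Fix a smooth probability density supported in $[-1,1]^{ph}$, and rescale it to $[-\varepsilon,\varepsilon]^{ph}$. Let $g_{i,\tau}$ be its convolution with $\mathbf 1[\tau_i=\tau]$. Then $\sum_\tau g_{i,\tau}=1$. For each seed, $g_{i,\tau}\to\mathbf 1[\tau_i=\tau]$ almost everywhere as $\varepsilon\to0$. Write $\nabla_i$ for the gradient in the $i$th factor $\mathbb R^p$.

**Lemma 8.** If the cube of radius $2\varepsilon$ about $\theta$ lies in $\Omega$, then

$$
\mathbb E_s\sum_{i=1}^h\sum_\tau\|\nabla_ig_{i,\tau}(\theta)\|\le2\sqrt2\,KL\sqrt h .
$$

*Proof.* Let $g_\sigma$ be the smoothed indicator of $\sigma_s(a(\theta))=\sigma$. For a sign vector $v$ and small $t>0$, averaging (5) against the smoothing density gives

$$
\mathbb E_s\sum_\sigma|g_\sigma(\theta+tv)-g_\sigma(\theta)|\le2KLt .
$$

By Fatou's lemma, $\mathbb E_s\sum_\sigma|\langle\nabla g_\sigma(\theta),v\rangle|\le2KL$.

Khintchine's inequality states that $\mathbb E_v|\langle z,v\rangle|\ge\|z\|/\sqrt2$ for uniform signs (Szarek, 1976). Hence $\mathbb E_s\sum_\sigma\|\nabla g_\sigma(\theta)\|\le2\sqrt2KL$. Next, $\sum_i\|\nabla_ig_\sigma\|\le\sqrt h\,\|\nabla g_\sigma\|$. For each $i$, the functions $g_{i,\tau}$ are sums of the $g_\sigma$ over disjoint classes. The triangle inequality finishes the proof. ∎

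### B.2 Rotating pairs

Take $h=\lfloor k/2\rfloor$, $p=1$, and $\Omega=\mathbb R^h$. Block $i$ consists of the two points

$$
4ie_1\pm(e_1\cos\theta_i+e_2\sin\theta_i).
$$

If $k$ is odd, put the last center at the origin. These tuples are separated, and $L=1$.

Adding $\pi$ to $\theta_i$ preserves the multiset and exchanges the two points, so it reverses $\tau_i$. For uniform $\theta\in[0,2\pi)^h$ and either value of $\tau$,

$$
\pi\,\mathbb E|\nabla_ig_{i,\tau}(\theta)|\ge\mathbb E|g_{i,\tau}(\theta+\pi e_i)-g_{i,\tau}(\theta)|\longrightarrow1
$$

as $\varepsilon\to0$. Lemma 8 gives $2h/\pi\le2\sqrt2K\sqrt h$, that is,

$$
K\ge\sqrt{\lfloor k/2\rfloor}\big/(\sqrt2\,\pi).\tag{6}
$$

### B.3 Gaussian blocks

Let $J(t)$ be the standard normal density evaluated at its $t$-quantile. This function is continuous, vanishes at $0$ and $1$, and is at most $1/\sqrt{2\pi}$. It satisfies $J(t)\ge c_0t\sqrt{\ln(1/t)}$ for $t\le1/2$, with an absolute $c_0>0$. Bobkov's inequality (1997) states that, under standard Gaussian measure, every Lipschitz $f$ with values in $[0,1]$ satisfies

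$$
J(\mathbb Ef)\le\mathbb E\sqrt{J(f)^2+\|\nabla f\|^2}\le\mathbb EJ(f)+\mathbb E\|\nabla f\|.\tag{7}
$$

Put $q=\min\{k,\lfloor e^{d/33}\rfloor\}$. If $q$ is below a fixed absolute constant, then $\ell=O(1)$ and (6) suffices. We therefore assume that $q$, and hence $d$, is large.

*The configuration.* Put $h=\lfloor k/q\rfloor$ and $p=qd$. Let $\Omega=\Omega_1^h$, where

$$
\Omega_1=\Big\{x\in(\mathbb R^d)^q:\ \min_{j\ne l}\|x_j-x_l\|>\tfrac14\sqrt d,\quad\max_j\|x_j\|<4\sqrt d\Big\}.
$$

Block $i$ with parameter $x$ has centers $40ie_1+4x_j/\sqrt d$. Put any remaining centers at $-e_1,-2e_1,\ldots$. These tuples are separated, and $L=4$.

*A cutoff.* Let $\chi(x)$ be the following quantity clipped to $[0,1]$:

$$
\min\Big\{\min_{j\ne l}\|x_j-x_l\|-\tfrac12\sqrt d,\quad3\sqrt d-\max_j\|x_j\|\Big\}.
$$

This function is permutation invariant, $\sqrt2$-Lipschitz, and compactly supported in $\Omega_1$. It equals one if all pairwise distances are at least $\sqrt d$ and all norms are at most $2\sqrt d$. By (1), a standard Gaussian $x$ violates each of these conditions with probability at most $e^{-d/11}$. Thus

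$$
Z:=\mathbb E\chi\ge1-q^2e^{-d/11}\ge1/2 .
$$

Let $\nu$ have density $\chi/Z$ with respect to Gaussian measure.

*One block.* Fix the seed and fix all other blocks in $\Omega_1$. Permuting the entries of block $i$ preserves the center multiset. It therefore permutes the $q!$ regions $\{\tau_i=\tau\}$ of $\Omega_1$ transitively. It also preserves $\chi$ and Gaussian measure. Consequently,

$$
\mathbb E\big[\chi\,\mathbf 1[\tau_i=\tau]\big]=Z/q!\qquad\text{for every }\tau .
$$

Apply (7) in block $i$ to $f_\tau=\chi g_{i,\tau}$. The product rule and $\sum_\tau g_{i,\tau}=1$ give

$$
\sum_\tau\mathbb E\big[\chi\|\nabla_ig_{i,\tau}\|\big]\ge\sum_\tau J(\mathbb Ef_\tau)-\sum_\tau\mathbb EJ(f_\tau)-\sqrt2 .
$$

Average over the seed and over the other blocks drawn independently from $\nu$. As $\varepsilon\to0$, Fubini's theorem and bounded convergence show that the right side tends to

$$
q!\,J(Z/q!)-\mathbb EJ(\chi)-\sqrt2\ \ge\ \tfrac12c_0\sqrt{\ln q!}-2 .
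$$

*All blocks.* Since $Z\le1$, the averaged left side is at most $\mathbb E_s\mathbb E_{\nu^h}\sum_\tau\|\nabla_ig_{i,\tau}\|$. For small $\varepsilon$, Lemma 8 applies throughout the compact support of $\nu^h$. Summing over $i$ gives

$$
h\Big(\tfrac12c_0\sqrt{\ln q!}-2\Big)\le8\sqrt2\,K\sqrt h .
$$

Finally, $\ln q!\ge\frac12q\ln q$, $hq\ge k/2$, and $\ln q=\Omega(\ell)$. Hence $K=\Omega(\sqrt{k\ell})$, proving Theorem 2. ∎

## C Expected Movement

### C.1 Lower bound

Put $h=\lfloor k/2\rfloor$. For $i=1,\ldots,h$, place a pair at $z_i\pm2^i(e_1\cos\theta_i+e_2\sin\theta_i)$. Choose the $z_i$, and a possible extra center, at mutual distances at least $2^{h+3}$. Let $\tau_i$ again be the relative order of the pair's indices.

Draw the angles uniformly and draw independent signs $v_i$. A *step* adds $v_i\delta/2^i$ to every $\theta_i$, where $\delta=\pi/4$. Each center moves at most $\delta$. Let $p_i$ be the probability, over the angles, signs, and seed, that a step changes $\tau_i$. Such a change moves some index by at least $2^{i+1}-\delta\ge2^i$.

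Follow a step by another with all signs except $v_i$ reversed. Together they rotate only pair $i$, through $\pi/2^{i+1}$. After $2^{i+1}$ such double steps, $\tau_i$ is reversed. Every step in this sequence has the law of the first, so a union bound gives $p_i\ge2^{-i-2}$. Hence, averaged over steps,

$$
\mathbb EM_s\ge\sum_{i=1}^h2^{i-1}\Pr[M_s\ge2^i]\ge\frac h8=\frac{h\delta}{2\pi}.
$$

Some fixed step attains at least this average.

### C.2 Upper bound

*The rule.* Maintain an ordered partition of the centers, initially with one part. Process the scales $r=2^i$ in decreasing order, and at each scale process the $d$ coordinates in turn. Put $w=r/(4k)$.

For each scale, coordinate, and window $[nr,(n+1)r)$ with $n\in\mathbb Z$, the seed supplies an independent sequence of uniform candidates in the window. A candidate is *valid* for a part if it is farther than $w$ from that coordinate of every center in the part. Cut each part at its first valid candidate in every window, and order the pieces from left to right.

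No part is split while $w\ge\operatorname{diam}(a)$, so we may start at any such scale. Distinct centers are eventually separated, and the final order gives the indices. During scale $r$, each part has width at most $4r$ in every coordinate, hence diameter at most $4r\sqrt d$.

*One part.* Order $b$ so that $\Delta_{\rm idx}(a,b)=\Delta_{\rm match}(a,b)=\delta$. View both runs as ordered partitions of $\{1,\ldots,k\}$, and suppose they agree before a given scale and coordinate. For a part $S$, let $N_a(S)$ count the components of the closed $w$-neighborhood of its coordinates in $a$. Define $N_b(S)$ likewise.

In each window, consider the first candidate valid in either run. It is uniform on a set of length at least $r-2kw=r/2$. If its distance from the coordinates exceeds $w+\delta$ in either run, it is valid in both and splits $S$ identically. The remaining possible positions have total length at most $2\delta(N_a+N_b)$ over all windows. If $N_a=N_b=1$, neither run splits $S$. Otherwise $N_a+N_b\le3(N_a+N_b-2)$. In both cases,

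$$
\Pr[S\text{ splits differently}]\le12\,\frac\delta r\,\big(N_a(S)+N_b(S)-2\big).\tag{8}
$$

*Summing over parts and scales.* Let $n_a(x)$ count the components of the graph that joins centers at distance at most $x$. No cut so far has separated centers within distance $2w$, so $\sum_SN_a(S)\le n_a(2w)$. The diameter bound shows that there are at least $n_a(4r\sqrt d)$ parts. Thus

$$
\sum_S(N_a(S)-1)\le n_a(2w)-n_a(4r\sqrt d).
$$

The right side counts minimum-spanning-tree edges with lengths in $(r/(2k),4r\sqrt d\,]$. Each edge is counted at no more than $\log_2(16k\sqrt d)$ scales. The same holds for $b$.

If the runs first differ at scale $r$, then $M_s\le4r\sqrt d+\delta$. If they never differ, then $M_s\le\delta$. Summing (8) gives

$$
\mathbb EM_s\le\delta+96\,d^{3/2}(k-1)\log_2(16k\sqrt d)\,\delta .
$$

For $d>m$, first project by $P$ as in Step 3. By (1), a union bound, and $k\le2^{m/2}$, we have $\mathbb E\,\Delta_{\rm idx}(Pa,Pb)^2=O(\delta^2)$. Apply the last display conditionally on $P$. Equation (4), Cauchy–Schwarz, and $\mathbb E\Lambda^2\le8e$ then give $\mathbb EM_s=O(km^{3/2}\log k)\,\delta$.

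*Work.* Only scales that count a spanning-tree edge can split a part, and there are $O(k\log(kd))$ of them. Each part meets at most five windows. Each cut examines at most two candidates in expectation. This completes the proof of Theorem 3. ∎

## D From Indexing Rules to Client Withdrawals

**Strategy.** On data with exactly $k$ locations, a finite-ratio learner is an indexing rule. We connect two such datasets by withdrawals and their reversals.

A client *holds* $[a]$ if it has one record of each group at every point of $[a]$. Record identities are determined by client, group, and lexicographic rank, so they depend on $a$ only through $[a]$. Suppose all $C$ clients hold $[a]$ and its entries are distinct. Then $\Phi^*=0$, so the learner almost surely returns an ordering of $[a]$. Use this ordering as $I_s[a]$, with lexicographic order in all other cases. Take $a,b,\delta$ from Theorem 2, with $\delta_0$ sufficiently small.

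For $0\le i\le C$, let $X_i$ be the dataset in which clients $1,\ldots,i$ hold $[b]$ and the others hold $[a]$. Withdrawing client $i+1$ from either $X_i$ or $X_{i+1}$ gives the same dataset $X_i^-$. Each of the $2C$ links in

$$
X_0,\ X_0^-,\ X_1,\ X_1^-,\ \ldots,\ X_C
$$

therefore corresponds to one withdrawal.

Call an output *faithful* if every $a_j$ has a center within distance $1/4$. By separation, each $a_j$ then has exactly one such center. For $\delta\le1/8$, that center is nearest to all records at $a_j$ and $b_j$.

An unfaithful output leaves a $1/k$ fraction of each group at distance at least $1/8$, so it has $\Phi\ge1/(64k)$. Every dataset in the chain has $\Phi^*\le\delta^2$. By Markov's inequality, each run is unfaithful with probability at most $64k\alpha\delta^2$.

If $\delta^2<1/(64k)$, every optimum is faithful. Its centers are then $(1-t)a_j+tb_j$, where $t$ is the fraction of present clients holding $[b]$. Since

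$$
\frac iC\le\frac i{C-1}\le\frac{i+1}C\qquad(0\le i<C),
$$

the optimal centers move at most $\eta=\delta/C$ across each link.

If all $2C+1$ runs are faithful and $\sigma_s(a)\ne\sigma_s(b)$, then the indices change across some link. Hence one fixed link has two faithful, differently indexed outputs with probability at least

$$
\frac{c\sqrt{k\ell}\,\delta-64(2C+1)k\alpha\delta^2}{2C}\ \ge\ \frac c4\sqrt{k\ell}\,\eta
$$

for sufficiently small $\delta_0$. On this event both runs induce the same partition of the retained records, and at least two clusters change index. Some index moves from within $1/4$ of one $a_j$ to within $1/4$ of another, so $\Delta_{\rm idx}\ge1/2$. This proves Theorem 6. ∎
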